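# RATES FOR ARGMIN ESTIMATION UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for argmin estimators need only pairwise independent observations. We determine what limited independence does to the rate. Let the expectation of a convex, 1-Lipschitz criterion be minimized over a closed convex subset of the unit ball of a Hilbert space, using $n$ observations of which any $k\ge2$ are independent. In dimension at least $nk\ln n$, the best accuracy that any procedure can guarantee is of exact order $\min\{n^{-1/4},k^{-1/2}\}$. For criteria with 1-Lipschitz gradients it is $\min\{n^{-1/3},k^{-1/2}\}$. In such dimensions the classical rate $n^{-1/2}$ therefore requires independence of order proportional to $n$. For fixed $k$ and fixed dimension $d\ge2$, the exact worst-case rate of the unpenalized argmin estimator over Lipschitz convex criteria is $n^{-\min\{1/2,\,2\lfloor k/2\rfloor/(d-1)\}}$.

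**Key Words:** argmin estimator, stochastic programming, random convex functions, pairwise independence, $k$-wise independence, minimax rate.

---

One wishes to minimize an expectation $F(x)=\int f(\xi,x)\,P(d\xi)$ over a set $X$ that expresses the prior information, when $P$ is known only through observations $\xi^1,\dots,\xi^n$. Dong and Wets [11] cast density estimation in this form, and stress that the criterion need not be the likelihood. They obtain consistency in a Hilbert space from laws of large numbers for random lower semicontinuous functions. Their observations are required to be only *pairwise* independent. The question of rates is deferred.

For independent observations and convex Lipschitz criteria, the optimal rate is $n^{-1/2}$ in every dimension [18, 22]. One might expect the same under pairwise independence, since this is the rate of a sample mean, whose variance depends only on pairs. Failing that, one might expect independence of order $\ln n$ to suffice, as it does for the usual applications of Chernoff bounds [21].

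Both expectations are wrong. In infinite dimension, the optimal worst-case rate under pairwise independence is $n^{-1/4}$. It remains $n^{-1/4}$ when any $\sqrt n$ of the observations are independent. Beyond that point, an optimal procedure keeps $k$ observations and discards the rest. Equivalently, accuracy $\varepsilon$ costs on the order of

$$\varepsilon^{-2}\ \text{ observations if } k\ge C\varepsilon^{-2},\qquad \varepsilon^{-4}\ \text{ observations if } 2\le k\le c\,\varepsilon^{-2},$$

where $c$ and $C$ are absolute constants. The lower bounds apply to all procedures, with no restriction on computation.

The results also bear on the choice between constraints and penalties discussed in [11, §4]. Under pairwise independence, a quadratic penalty attains the rate $n^{-1/4}$ in every dimension. With the constraint alone, the worst-case rate in $\mathbb R^d$ is $n^{-1/2}$ for $d\le5$, and only $n^{-2/(d-1)}$ for $d\ge6$.

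The problem is formulated in §1 and the results are stated in §2. Section 3 gives the optimal procedures, and §4 discusses earlier work. Section 5 supplies two constructions of $k$-wise independent laws. The main lower bound is proved in §6, and the unpenalized estimator is analyzed in §7. Section 8 returns to constrained maximum likelihood.

## 1. The estimation problem

Let $(H,|\cdot|)$ be a separable Hilbert space of dimension $d\le\infty$, and let $(\Xi,\mathcal A)$ be a measurable space.

**Definition 1.1.** A *problem of class* $\mathcal C_1$ consists of a nonempty closed convex subset $X$ of the unit ball of $H$ and a function $f:\Xi\times H\to\mathbb R$ that is measurable in $\xi$, convex and 1-Lipschitz in $x$, and normalized by $f(\xi,0)=0$. It is *of class* $\mathcal C_2$ if, in addition, each $f(\xi,\cdot)$ has a 1-Lipschitz gradient.

A sample $\xi^1,\dots,\xi^n$ is *$k$-wise independent with law $P$* if any $k$ of its members have joint law $P^k$. Throughout, $2\le k\le n$. Write

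$$F(x)=\int f(\xi,x)P(d\xi),\qquad \hat F(x)=\frac1n\sum_{i=1}^n f(\xi^i,x),\qquad \operatorname{gap}(x)=F(x)-\min_XF .$$

For a function $g$ on $\Xi$, $Eg$ denotes its mean under $P$ and $E^ng$ its sample mean. The *argmin estimator* is any element of $\operatorname{argmin}_X\hat F$.

A *procedure* is a measurable, possibly randomized, map from samples to points $\hat x\in X$. It may depend on $f,X,n,k$. It *guarantees accuracy* $\varepsilon$ if

$$\operatorname{Prob}\{\operatorname{gap}(\hat x)>\varepsilon\}\le 1/10$$

for every $P$ and every $k$-wise independent sample with law $P$. For $p=1,2$, let $e_p(n,k,d)$ be the infimum of the numbers $\varepsilon$ such that every problem of class $\mathcal C_p$ in dimension $d$ admits a procedure guaranteeing accuracy $\varepsilon$.

**Example 1.2.** *Recourse.* Let $g(\xi)$ be a bounded random vector and $K(\xi)$ a random polyhedron containing $0$. Up to scaling,

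$$f(\xi,x)=-\langle g(\xi),x\rangle+\operatorname{dist}(x,K(\xi))$$

is of class $\mathcal C_1$. The decision $x$ earns a random linear profit and pays for the correction that restores feasibility. The hardest problems will be of this type.

**Example 1.3.** *Density estimation.* Let $H$ have a bounded reproducing kernel, and let $X$ be a bounded closed convex set of densities, all at least $a>0$. Continue $-\ln t$ linearly for $t<a$. After scaling and normalization, the criterion $-\ln h(\xi)$ is of class $\mathcal C_2$.

## 2. The rates

Put $r_1(n)=n^{-1/4}$ and $r_2(n)=n^{-1/3}$.

**Theorem 2.1** (minimax rate). *There are absolute constants $c,C>0$ such that, for $p=1,2$, all $2\le k\le n$ and all $1\le d\le\infty$,*

$$c\,\min\Big\{r_p(n),\frac1{\sqrt k},\sqrt{\frac1n\Big(1+\frac d{k^2\ln n}\Big)}\Big\}\ \le\ e_p(n,k,d)\ \le\ C\,\min\Big\{r_p(n),\frac1{\sqrt k},\sqrt{\frac dn}\Big\}.$$

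*In particular, if $d\ge nk\ln n$, then up to absolute constants*

$$e_1(n,k,d)\asymp\min\{n^{-1/4},k^{-1/2}\},\qquad e_2(n,k,d)\asymp\min\{n^{-1/3},k^{-1/2}\}.\tag{2.1}$$

The proofs give (2.1) for the expected gap as well. In lower dimensions the two bounds can differ by a factor of order $k\sqrt{\ln n}$, and we do not close this gap. For fixed $k$ they show that, up to a logarithm, the required sample size grows linearly with $d$ until it reaches the dimension-free bound.

Fast rates are affected in the same way.

**Corollary 2.2** (strong convexity). *For criteria $f(\xi,x)+\frac12|x|^2$, with $(f,X)$ of class $\mathcal C_1$ and $d\ge nk\ln n$, the best accuracy that can be guaranteed is of exact order $\min\{n^{-1/2},k^{-1}\}$.*

The second theorem concerns the argmin estimator itself.

**Theorem 2.3** (argmin estimator). *Fix $2\le d<\infty$ and $k\ge2$, and let*

$$\rho=\min\Big\{\frac12,\frac{2\lfloor k/2\rfloor}{d-1}\Big\}.$$

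*There are $c,C>0$, depending only on $d$ and $k$, with the following properties.*

*(a) For every problem of class $\mathcal C_1$ and every $k$-wise independent sample,*

$$\mathbb E\max\{\operatorname{gap}(x)\mid x\in\operatorname{argmin}_X\hat F\}\le Cn^{-\rho}.$$

*(b) For every sufficiently large $n$ there are such a problem and such a sample for which, with probability at least $c$, the minimizer of $\hat F$ on $X$ is unique and has gap at least $cn^{-\rho}$.*

Appending independent draws turns a finite $k$-wise independent sample into an infinite one. Our examples thus satisfy the sampling hypothesis of [11]. They are compatible with consistency because the hard problem depends on $n$.

## 3. Optimal procedures

Two standard facts will be used repeatedly. First, if $g$ takes values in a separable Hilbert space and $|g|\le1$, pairwise independence gives

$$\mathbb E|E^ng-Eg|^2\le 1/n.\tag{3.1}$$

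Second, every subgradient of $F$ is the mean of a measurable selection of subgradients of $f(\xi,\cdot)$ [9, Theorem 2.7.2]. Hence, if $x_\alpha$ minimizes $F+\frac\alpha2|\cdot|^2$ on $X$, where $\alpha\ge0$, there is a measurable $g$ with $g(\xi)\in\partial f(\xi,x_\alpha)$ almost surely and

$$\langle Eg+\alpha x_\alpha,\ x-x_\alpha\rangle\ge0\qquad\text{for all }x\in X.\tag{3.2}$$

**Proposition 3.1** (penalty). *For a problem of class $\mathcal C_p$, let $\hat x$ minimize $\hat F+\frac\alpha2|\cdot|^2$ on $X$, with $\alpha=r_p(n)$. Under pairwise independence, $\mathbb E\operatorname{gap}(\hat x)\le3r_p(n)$.*

**Proof.** Take $g$ as in (3.2), and put $Z=E^ng-Eg$ and $u=\hat x-x_\alpha$. Strong convexity of the empirical objective, applied at $\hat x$ and at $x_\alpha$, gives

$$\alpha|u|^2+\langle Eg+\alpha x_\alpha,u\rangle\le-\langle Z,u\rangle .$$

Both terms on the left are nonnegative. So $|u|\le|Z|/\alpha$ and $\langle Eg+\alpha x_\alpha,u\rangle\le|Z|^2/\alpha$. Moreover,

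$$F(x_\alpha)+\tfrac\alpha2|x_\alpha|^2\le\min_XF+\tfrac\alpha2.$$

For $p=1$, the Lipschitz property yields $\operatorname{gap}(\hat x)\le\alpha/2+|Z|/\alpha$. For $p=2$, the gradient of $F+\frac\alpha2|\cdot|^2$ is 2-Lipschitz, so

$$\operatorname{gap}(\hat x)\le\frac\alpha2+\frac{|Z|^2}\alpha+|u|^2\le\frac\alpha2+\frac{2|Z|^2}{\alpha^2}.$$

Now apply (3.1). □

**Proposition 3.2.** *For problems of class $\mathcal C_1$, accuracies $Ck^{-1/2}$ and $C\sqrt{d/n}$ can both be guaranteed, with $C$ absolute.*

**Proof.** Let $G(\xi,x)$ be the subgradient of least norm. It is jointly measurable, being a limit of gradients of Moreau envelopes. Starting from $x_1\in X$, consider

$$x_{t+1}=\operatorname{prj}_X(x_t-v_t/\sqrt T),\qquad \bar x=\frac1T\sum_{t\le T}x_t .$$

Suppose that $\mathbb E[v_t\mid\text{past}]\in\partial F(x_t)$ and $\mathbb E|v_t|^2\le2$. Expanding the squared distance to a minimizer and summing over $t$ gives the classical bound [18]

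$$\mathbb E\operatorname{gap}(\bar x)\le3/\sqrt T.\tag{3.3}$$

The first assertion follows with $T=k$ and $v_t=G(\xi^t,x_t)$.

For the second we may assume $n\ge100d$, since gaps never exceed 2. Take $T=\lfloor n/(100d)\rfloor$ and

$$v_t=E^nG(\cdot,x_t)+\gamma_t,$$

with independent $\gamma_t\sim N(0,I/d)$. Compare this with the ideal run that uses $EG(\cdot,x_t)$ in place of $E^nG(\cdot,x_t)$. The ideal run satisfies (3.3) and is independent of the sample.

Given the sample, the Kullback–Leibler divergence of the ideal law of $(v_1,\dots,v_T)$ with respect to the actual law is

$$\frac d2\sum_{t\le T}\mathbb E_{\rm ideal}\,|E^nG(\cdot,x_t)-EG(\cdot,x_t)|^2 .$$

By (3.1), its mean is at most $Td/(2n)\le1/200$. By Pinsker's inequality, the two runs differ by at most $1/20$ in total variation. Hence the actual gap exceeds $60/\sqrt T$ with probability at most $1/10$. □

With Markov's inequality, these propositions prove the upper bound in Theorem 2.1.

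## 4. Relation to the literature

Laws of large numbers for random lower semicontinuous functions are developed in [4, 6, 11]. Their validity under pairwise independence rests on Etemadi's theorem [14]. For later work on constrained M-estimators and on strong laws for random functions, see [19, 23].

For independent observations, the dimension-free rate is due to Nemirovski and Yudin [18]. Shalev-Shwartz, Shamir, Srebro and Sridharan [22] showed that a penalized argmin attains it, whereas the unpenalized argmin can fail in high dimension. Feldman [15] proved that the latter can require a sample size linear in $d$. Carmon, Livni and Yehudayoff [8] proved that $d/\varepsilon+1/\varepsilon^2$ observations suffice for it, up to logarithms. For mixing sequences, the rate $n^{-1/2}$ survives up to a factor governed by the mixing time [12].

The exponent in $\varepsilon^{-4}$ also occurs in [3], where it counts iterations of full-batch gradient methods on independent data. Here it counts observations and applies to every method. We know of no earlier determination of the minimax rate for these problems under $k$-wise independence.

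Several ingredients are borrowed. The estimate $|u|\le|Z|/\alpha$ in Proposition 3.1 is standard; see [17]. Adding noise to make an iteration insensitive to its data is an idea from adaptive data analysis and replicable learning [13, 16]. Randomly activated constraints along nearly orthogonal directions come from [15], and the use of a nonnegative convexity remainder in §7 comes from [8]. The averaging argument in Lemma 6.1 is a second-moment version of Wyner's soft covering [24].

Correction of an almost $k$-wise independent law was studied in [2] for bits and in [20] for finite product spaces. The last step of Lemma 5.1 is a linear correction in that spirit. The polynomial duality behind Lemma 5.2 is used systematically in [7].

The main new step is the construction in §6. It makes the sampling error indistinguishable from one component of the true solution, while retaining exact independence of high order.

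## 5. Limited independence: two constructions

The first lemma passes from approximate to exact independence. Its constants do not depend on the sample space.

**Lemma 5.1.** *Let $2\le k\le n/2$. Let $Q$ be an exchangeable probability measure on $\Xi^n$ whose $2k$-dimensional marginal has a density $q$ with respect to $P^{2k}$, and suppose that*

$$\int|q-1|\,dP^{2k}\le n^{-12k^2}.\tag{5.1}$$

*Then there are a $k$-wise independent law $J$ with marginal $P$ and a set $U$ with $Q(U)\le1/100$, such that $J\ge\frac12\mathbf 1_{U^c}Q$.*

**Proof.** Take $q$ symmetric. Put $\Lambda=n^{2k}$, which bounds the number of index sets of size at most $k$, and put $\eta=\Lambda^{-3}$. The right side of (5.1) is at most $\eta^{k+2}$.

Let $\beta_k(z)$ be the indicator of the set of $z\in\Xi^k$ for which

$$\int|q(z,y)-1|\,P^k(dy)>\eta.$$

For $j<k$, obtain $\beta_j$ by integrating $k-j$ variables of $\beta_k$ against $P$. Call a $j$-tuple *heavy* if $\beta_j\ge\eta^{k-j}$ there. Since $\beta_0\le\eta^{k+1}$, the empty tuple is not heavy.

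Let $U$ consist of the samples that have a heavy subtuple. A specified subtuple is heavy with probability at most $\eta$ under $P^n$, by Markov's inequality, and at most $2\eta$ under $Q$. Thus $Q(U)\le2\Lambda\eta\le1/100$.

Consider the exchangeable signed measure $\sigma=\mathbf 1_{U^c}(Q-P^n)$. We claim that

$$|\sigma(V\times\Xi^{n-k})|\le3\Lambda\eta\,P^k(V)\qquad\text{for all measurable }V\subset\Xi^k.\tag{5.2}$$

Points of $V$ with a heavy subtuple contribute nothing, so assume there are none. Write $\tilde V=V\times\Xi^{n-k}$. Since $\beta_k=0$ on $V$, we have $|Q(\tilde V)-P^k(V)|\le\eta P^k(V)$.

Let $I$ be a set of $j\le k$ indices, of which $i<j$ lie in $\{1,\dots,k\}$. Given $z\in V$, Markov's inequality bounds the $P^n$-probability that the subtuple indexed by $I$ is heavy by $\eta^{k-i}/\eta^{k-j}\le\eta$. This event involves at most $k$ further coordinates, and $\beta_k(z)=0$. Its intersection with $\tilde V$ therefore has $Q$-measure at most $2\eta P^k(V)$. Summing over $I$,

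$$P^n(\tilde V\cap U)\le\Lambda\eta P^k(V),\qquad Q(\tilde V\cap U)\le2\Lambda\eta P^k(V).$$

This proves (5.2).

The $k$-dimensional marginal of $\sigma$ thus has a symmetric density $\Delta$ with $|\Delta|\le3\Lambda\eta$. Its Hoeffding decomposition is

$$\Delta(z)=\sum_{I\subset\{1,\dots,k\}}\Delta_{|I|}(z_I),$$

where $\Delta_j$ integrates to zero in each of its variables and $|\Delta_j|\le2^j\sup|\Delta|$. On $\Xi^n$, define

$$T(z)=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}\Delta_{|I|}(z_I).$$

Then $TP^n$ and $\sigma$ have the same $k$-dimensional marginals, and $|T|\le3\cdot2^k\Lambda^2\eta\le1$. Consequently,

$$J=P^n+\tfrac12(\sigma-TP^n)=\tfrac12\mathbf 1_{U^c}Q+\big(1-\tfrac12\mathbf 1_{U^c}-\tfrac12T\big)P^n$$

is nonnegative, has all its $k$-dimensional marginals equal to $P^k$, and dominates $\frac12\mathbf 1_{U^c}Q$. □

The second lemma is needed only for Theorem 2.3(b).

**Lemma 5.2.** *For each $k$ there is $c_k>0$ such that, for all large $n$ and every integer $t\equiv n\pmod 2$ with $|t|\le\sqrt n$, there are $n$ fair, $k$-wise independent signs whose sum equals $t$ with probability at least $c_k$.*

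**Proof.** Let $\mu_n$ be the law of the sum of $n$ independent fair signs, divided by $\sqrt n$. There is $C_k$ such that, for large $n$, every polynomial $\pi$ of degree at most $k$ satisfies

$$\max_{[-1,1]}|\pi|\le C_k\int|\pi|\,d\mu_n.$$

Otherwise, compactness and the central limit theorem would produce a nonzero polynomial that vanishes almost everywhere for the Gaussian law.

By the Hahn–Banach theorem, there is $\phi$ with $|\phi|\le C_k$ and $\int\phi\pi\,d\mu_n=\pi(t/\sqrt n)$ for all such $\pi$. The measure

$$C_k^{-1}\delta_{t/\sqrt n}+(1-\phi/C_k)\mu_n$$

is nonnegative and has the same moments as $\mu_n$ of orders $0,\dots,k$. Draw the normalized sum from it, and then draw the signs uniformly given their sum. The conditional probability of any pattern on $k$ coordinates is a polynomial of degree at most $k$ in the sum. Its mean is therefore $2^{-k}$. □

## 6. The lower bound

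The idea is as follows. The true problem has $m-1$ directions that are profitable and unconstrained. The sample displays $m$ of them. The extra direction is the sampling error of the profit vector, and the constraint that restricts it is absent from every observation. All $m$ directions look alike. A decision must use most of them to be nearly optimal, and it then violates the hidden constraint with substantial probability.

**Small cases.** The bound $e_p\ge c/\sqrt n$ is classical. Take $f(\xi,x)=\xi x_1$ on the unit ball, with independent signs of mean $\pm\delta$, where $\delta=1/(4\sqrt n)$. The two gaps of any $x$ add up to $2\delta$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Under one of them, the gap is therefore at least $\delta$ with probability at least $1/4$.

Let $\theta\le1/100$ be a small absolute constant, to be fixed in Lemma 6.1. Set

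$$M=\min\Big\{n^{1/(p+1)},\ \frac nk,\ \frac d{k^2\ln n}\Big\},\qquad m=\lfloor\theta M/2\rfloor,\qquad\lambda=\sqrt{m/n}.$$

Since $r_p(n)^2=n^{1/(p+1)}/n$, it suffices to prove $e_p\ge c\sqrt{(1+M)/n}$. If $m<100$, this follows from the classical bound. Assume from now on that $m\ge100$. We shall show that $e_p\ge\lambda/250$.

**The problem.** Put

$$D=\Big\lceil \frac{mk^2\ln n}\theta\Big\rceil,\qquad N'=\Big\lceil100\cdot4^k\Big(1-\frac{2k}n\Big)^{-D}n^{24k^2}\Big\rceil,\qquad N=N'+m-1 .$$

The choice of $m$ gives

$$D\le d,\qquad \frac{2k}n\le\frac\theta m,\qquad\lambda\le\theta m^{-p/2},\qquad\ln N\le C_0\,\theta\,\frac Dm,\tag{6.1}$$

with $C_0$ absolute. Let $X$ be the unit ball of $\mathbb R^D\subset H$. The criterion will depend only on the component of $x$ in $\mathbb R^D$.

Given vectors $w_1,\dots,w_N\in\mathbb R^D$, an observation is a pair $\xi=(g,\zeta)\in\mathbb R^D\times\{0,1\}^N$. With $\tau=1/(4\sqrt m)$, define

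$$K_\zeta=\{x\mid\langle w_j,x\rangle\le\tau\text{ whenever }\zeta_j=1\},$$

$$f(\xi,x)=\tfrac13\big[-\langle [g],x\rangle+\psi_p(\operatorname{dist}(x,K_\zeta))\big].$$

Here $[g]$ is the projection of $g$ on the ball of radius 2, and $\psi_1(t)=t$. The function $\psi_2$ equals $t^2/2$ for $t\le1$ and $t-1/2$ for $t\ge1$. Since $\psi_2\circ\operatorname{dist}$ is the Moreau envelope of the distance, the problem is of class $\mathcal C_p$.

**The true laws.** For $A\subset\{1,\dots,N\}$, write $u_A=\sum_{j\in A}w_j$. Under $P_A$, the components $g$ and $\zeta$ are independent, and

$$g\sim N(u_A/\sqrt n,\ I/D).$$

The bits $\zeta_j$ vanish for $j\in A$, and are independent and fair for $j\notin A$. Let $F_A$ be the corresponding expectation of $f$. The true law will be some $P_A$ with $|A|=m-1$.

**The misleading samples.** For $|B|=m$, let $Q_B$ be the law of the sample in which

$$g^i=u_B/\sqrt n+\gamma^i-\frac1n\sum_{l\le n}\gamma^l,$$

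with independent $\gamma^i\sim N(0,I/D)$. The vectors $\zeta^i$ are independent of these and of each other, and are distributed as under $P_B$. For $|A|=m-1$, put

$$\bar Q_A=\frac1{N'}\sum_{j\notin A}Q_{A\cup\{j\}} .$$

This law is exchangeable.

**Lemma 6.1.** *If $\theta$ is small enough, the vectors $w_j$ can be chosen so that at least 97% of the pairs $(B,j)$, with $|B|=m$ and $j\in B$, have the following properties, where $A=B\setminus\{j\}$:*

*(i) the matrix with columns $w_i$, $i\in B$, has all its singular values in $[0.99,1.01]$;*

*(ii) $\langle w_i,u_A/|u_A|\rangle\le\tau$ for all $i\notin A$;*

*(iii) $\bar Q_A$ satisfies (5.1) with $P=P_A$.*

**Proof.** Draw the $w_j$ independently from $N(0,I/D)$. It suffices to show that, for a fixed pair, each property fails with probability at most $1/100$.

The singular values in (i) lie within $(\sqrt m+t)/\sqrt D$ of 1, except with probability $2e^{-t^2/2}$ [10, Theorem II.13]. Take $t=4$ and use $D\ge m/\theta$.

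For $i\notin A$, the inner product in (ii) is $N(0,1/D)$. So (ii) fails with probability at most $Ne^{-D/(32m)}$. By (6.1), this is below $1/100$ for small $\theta$.

For (iii), put $s=2k$ and $r=\sqrt{s/n}$. Let $\bar g$ be the mean of $g^1,\dots,g^s$, and let

$$y=\sqrt{sD}\,(\bar g-u_A/\sqrt n).$$

Under $P_A^s$, the vector $y$ is standard Gaussian. Under $Q_{A\cup\{i\}}$, it has law $N(rz_i,(1-r^2)I)$, where $z_i=\sqrt D\,w_i$. In both cases the residuals $g^l-\bar g$, $l\le s$, are independent of $y$ and have the same joint law.

Let $L(z,y)$ be the density of $N(rz,(1-r^2)I)$ with respect to $N(0,I)$. The $s$-dimensional marginal of $\bar Q_A$ then has density

$$q=\frac1{N'}\sum_{i\notin A}q_i,\qquad q_i=2^s\,\mathbf 1\{\zeta^1_i=\dots=\zeta^s_i=0\}\,L(z_i,y).$$

For independent standard Gaussian $z$ and $y$, Gaussian integration gives

$$\mathbb E_zL(z,y)=1,\qquad\mathbb E_{z,y}L(z,y)^2=(1-r^2)^{-D}.$$

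Take expectations over both $P_A^s$ and the $w_i$, $i\notin A$. Given $y$, the $q_i$ are independent and have mean 1. Hence

$$\mathbb E\int(q-1)^2\,dP_A^s\le\frac{2^s(1-r^2)^{-D}}{N'}\le\frac{n^{-24k^2}}{100}.$$

The inequalities of Markov and Cauchy–Schwarz complete the proof. □

Fix such vectors. This fixes $f$.

**Lemma 6.2.** *Suppose that $B$ satisfies (i).*

*(a) For every $x\in X$, at least half of the indices $j\in B$ satisfy $3F_{B\setminus\{j\}}(x)\ge-0.966\lambda$.*

*(b) If $A=B\setminus\{j\}$ satisfies (ii), then $3\min_XF_A\le-0.979\lambda$.*

**Proof.** Let $A=B\setminus\{j\}$. By (i), $0.98\sqrt m\le|u_A|\le1.01\sqrt m$. In particular, $|u_A|/\sqrt n\le1/2$. For $\gamma\sim N(0,I/D)$, Gaussian concentration gives $\operatorname{Prob}\{|\gamma|>1+t\}\le e^{-Dt^2/2}$. Thus, under $P_A$,

$$\big|E[g]-u_A/\sqrt n\big|\le\mathbb E(|\gamma|-\tfrac32)_+\le e^{-D/8}\le\lambda/1000.\tag{6.2}$$

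Under (ii), the point $u_A/|u_A|$ belongs to $K_\zeta$ almost surely. Evaluating $F_A$ there proves (b).

For (a), let $t_i=\sqrt m\,\langle w_i,x\rangle$ for $i\in B$. By (i), $\frac1m\sum t_i^2\le1.01^2$. Let $\omega$ be the fraction of indices with $t_i\ge1/2$.

If $\omega<1/2$, the Cauchy–Schwarz inequality gives

$$\frac1m\sum_{i\in B}(t_i)_+\le\frac{1-\omega}2+1.01\sqrt\omega\le0.965 .$$

So $\langle u_A,x\rangle/\sqrt n\le0.965\lambda$ for every $j$. The claim follows from (6.2), because the penalty is nonnegative.

If $\omega\ge1/2$, take any $j$ with $t_j\ge1/2$. Under $P_A$, the bit $\zeta_j$ equals 1 with probability $1/2$, and then

$$\operatorname{dist}(x,K_\zeta)\ge\frac{\langle w_j,x\rangle-\tau}{|w_j|}\ge\frac1{5\sqrt m}.$$

The expected penalty is therefore at least $m^{-p/2}/100$, which is at least $\lambda$ by (6.1). The expected linear term is at least $-1.011\lambda$. Hence $3F_A(x)\ge-0.011\lambda$. □

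**Proof of Theorem 2.1.** Only the lower bound remains. Fix a procedure $\hat x$. Choose $B$ uniformly among the sets of size $m$, choose $j$ uniformly in $B$, and put $A=B\setminus\{j\}$. Draw the sample from $Q_B$.

Given $B$, the decision $\hat x$ is independent of $j$. By Lemmas 6.1 and 6.2(a), with probability at least $0.47$ the properties (i)–(iii) hold and $3F_A(\hat x)\ge-0.966\lambda$. By Lemma 6.2(b), on this event

$$F_A(\hat x)-\min_XF_A>\lambda/250.\tag{6.3}$$

Given $A$, the sample has law $\bar Q_A$. So there is a set $A$ satisfying (iii) for which (6.3) has probability at least $0.47$ under $\bar Q_A$. Lemma 5.1 provides a $k$-wise independent law with marginal $P_A$ under which (6.3) has probability at least $\frac12(0.47-0.01)>\frac1{10}$. No procedure therefore guarantees accuracy $\lambda/250$. □

**Proof of Corollary 2.2.** The proof of Proposition 3.1, with $\alpha=1$, shows that the argmin has gap at most $2|Z|$. This gives the rate $n^{-1/2}$. For $k$ independent observations and a 1-strongly convex criterion that is 2-Lipschitz on $X$, the argmin has expected gap $O(1/k)$ [22]. Apply this to the first $k$ observations.

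For the lower bound, take a problem $(f,X)$ of class $\mathcal C_1$ on which accuracy $\varepsilon=c\min\{n^{-1/4},k^{-1/2}\}$ cannot be guaranteed. The criterion $\varepsilon f(\xi,y/\varepsilon)+\frac12|y|^2$ on $\varepsilon X$ has the required form. Its gap at $y=\varepsilon x$ is at least $\varepsilon(\operatorname{gap}(x)-\varepsilon/2)$. So accuracy $\varepsilon^2/2$ cannot be guaranteed for it. □

## 7. The argmin estimator in finite dimension

In this section $\ell=\lfloor k/2\rfloor$, and constants depend only on $d$ and $k$. Two published results are used.

**Covering theorem** [5]. *Let $K\subset\mathbb R^d$ be a convex body with centroid at the origin, and let $0<t\le1$. Then $K$ is covered by at most $C_d\,t^{-(d-1)/2}$ sets $y_j+M_j$, where each $M_j$ is a convex body symmetric about the origin and $y_j+2M_j\subset(1+t)K$.*

**Small sample spaces** [1]. *There is a linear subspace of $\mathbb F_2^n$ with at most $2(2n)^\ell$ elements whose uniformly chosen element has fair, $(2\ell+1)$-wise independent coordinates.*

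**Lemma 7.1.** *Let $d\ge4\ell+1$. Let $R(\xi,x)\ge0$ be measurable in $\xi$, convex and 2-Lipschitz in $x\in\mathbb R^d$, and at most 4 on $X$. For a $k$-wise independent sample and $\varepsilon>0$,*

$$\operatorname{Prob}\{\exists x\in X:\ ER(\cdot,x)=\varepsilon,\ E^nR(\cdot,x)<\varepsilon/4\}\le C\varepsilon^{-(d-1)/2}n^{-\ell}.$$

**Proof.** Let $K=\{x\in X\mid ER(\cdot,x)\le\varepsilon\}$, which we may assume nonempty. For $i\ge0$, set

$$h_i=2^{i-1}\varepsilon,\qquad\delta_i=\frac1{16(i+1)^2},\qquad S_i=(R-h_i)_+,\qquad R_i=\min\{S_i,h_i\}.$$

Then $\sum_iR_i=(R-\varepsilon/2)_+$ and $\sum_i2\delta_i<1/4$. The event in the lemma is therefore excluded if

$$E^nR_i(\cdot,x)\ge ER_i(\cdot,x)-2\delta_i\varepsilon\qquad\text{for all }i\text{ and all }x\in K.\tag{7.1}$$

Only levels with $h_i\le4$ matter. Fix one, and let $\mathbb B$ be the unit ball.

*Covering.* By the Lipschitz property, $ES_i(\cdot,y)\le\varepsilon$ for all $y\in K^+=K+\frac{h_i}2\mathbb B$. Apply the covering theorem to $K+\frac{h_i}4\mathbb B$, about its centroid, with $t=h_i/16$. This body has diameter at most 4. We obtain at most $Ch_i^{-(d-1)/2}$ sets $y_j+M_j$ that cover $K$ and satisfy $y_j+2M_j\subset K^+$.

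By John's theorem, there is a symmetric parallelepiped $\Pi_j$ with $\Pi_j\subset M_j\subset d\,\Pi_j$. Put $\delta=2^{-d-1}\delta_i$. Cover $y_j+M_j$ by at most $C\delta^{-d}$ cells $z+\delta\Pi_j$, with $z\in y_j+M_j$. For each cell, $z+\Pi_j\subset K^+$.

*Minorants.* For a given cell, let $V(\xi)$ be the sum of the values of $S_i(\xi,\cdot)$ at the $2^d$ vertices of $z+\Pi_j$. Then $EV\le2^d\varepsilon$. On $z+\Pi_j$, the convex function $S_i(\xi,\cdot)$ lies between $0$ and $V(\xi)$. Hence $|S_i(\xi,x)-S_i(\xi,z)|\le\delta V(\xi)$ on the cell. Define

$$b(\xi)=\min\{(S_i(\xi,z)-\delta V(\xi))_+,\ h_i\}.$$

For every $x$ in the cell,

$$b\le R_i(\cdot,x),\qquad ER_i(\cdot,x)-Eb\le2\delta\,EV\le\delta_i\varepsilon .$$

Moreover, $0\le b\le h_i$ and $Eb\le\varepsilon$, so the variance of $b$ is at most $h_i\varepsilon$.

*Probability.* The moment of order $2\ell$ of $E^nb-Eb$ is the same as under independence. With $v=h_i/(n\varepsilon)$, the inequalities of Rosenthal and Markov give

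$$\operatorname{Prob}\{E^nb<Eb-\delta_i\varepsilon\}\le\min\{1,\ C\delta_i^{-2\ell}(v^\ell+v^{2\ell-1})\}\le C'\delta_i^{-2\ell}v^\ell .$$

Summing over cells and levels, (7.1) fails with probability at most

$$C\varepsilon^{-(d-1)/2}n^{-\ell}\sum_{i\ge0}(i+1)^{2d+4\ell}\,2^{-i((d-1)/2-\ell)}.$$

The series converges because $(d-1)/2\ge2\ell$. □

**Proof of Theorem 2.3(a).** A problem in lower dimension embeds in dimension $4\ell+1$, where $\rho=1/2$. We may thus assume $d\ge4\ell+1$.

Let $x_0$ minimize $F$, take $g$ from (3.2) with $\alpha=0$, and put $Z=E^ng-Eg$. The remainder

$$R(\xi,x)=f(\xi,x)-f(\xi,x_0)-\langle g(\xi),x-x_0\rangle$$

satisfies the hypotheses of Lemma 7.1. If $\hat x$ minimizes $\hat F$, then $\hat F(\hat x)\le\hat F(x_0)$, and so

$$E^nR(\cdot,\hat x)+\langle Eg,\hat x-x_0\rangle\le2|Z|.$$

Both terms on the left are nonnegative. Hence $\operatorname{gap}(\hat x)\le ER(\cdot,\hat x)+2|Z|$.

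Suppose that $|Z|<\varepsilon/8$ and $\operatorname{gap}(\hat x)>2\varepsilon$. Then some $x$ on the segment from $x_0$ to $\hat x$ has $ER(\cdot,x)=\varepsilon$. By convexity, $E^nR(\cdot,x)\le2|Z|<\varepsilon/4$. The largest gap $\Gamma$ of a minimizer therefore satisfies

$$\operatorname{Prob}\{\Gamma>2\varepsilon\}\le\operatorname{Prob}\{|Z|\ge\varepsilon/8\}+\min\{1,\ C\varepsilon^{-(d-1)/2}n^{-\ell}\}.$$

Integration over $\varepsilon$, together with (3.1), gives $\mathbb E\Gamma\le C(n^{-1/2}+n^{-2\ell/(d-1)})$. □

**Proof of Theorem 2.3(b).** Let $X$ be the unit ball. If $\rho=1/2$, take $f(\xi,x)=\xi x_1$, with independent signs of mean $n^{-1/2}$. Their sum is negative with probability bounded away from zero. The minimizer is then unique and has gap $2n^{-1/2}$.

Suppose now that $\rho=2\ell/(d-1)<1/2$. Put $N=2(2n)^\ell$ and $h=c_1n^{-\rho}$. For small $c_1$, the unit sphere contains $N$ points at mutual distance at least $2\sqrt h$.

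Consider the nonzero integer vectors whose coordinates have the parity of $n$ and are at most $\sqrt n$ in absolute value. Their directions are $Cn^{-1/2}$-dense in the sphere, and $n^{-1/2}=o(\sqrt h)$. For large $n$, we can thus choose such vectors $t_1,\dots,t_N$ whose directions $w_j=t_j/|t_j|$ satisfy $\langle w_i,w_j\rangle\le1-h$ for $i\ne j$.

Let $\xi=(g,\zeta)$ be uniform on $\{-1,1\}^d\times\{0,1\}^N$, and define

$$f(\xi,x)=\tfrac12\Big[\max_j\zeta_j\big(\langle w_j,x\rangle-1+h\big)_+-\frac{\langle g,x\rangle}{\sqrt d}\Big].$$

This problem is of class $\mathcal C_1$. It has $\min_XF=0$ and $F(w_j)=h/4$.

Draw the $N$ columns $(\zeta_j^i)_{i\le n}$ independently from the small sample space above. With probability at least $1-1/e$, some column vanishes. Let $j$ be the first such index, and let $j=1$ if there is none. Given all the bits, draw the $d$ coordinate sequences of $(g^i)_{i\le n}$ independently, using Lemma 5.2 with the coordinates of $t_j$ as targets.

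The $\zeta^i$ are $k$-wise independent. Given all of them, the $g^i$ are $k$-wise independent and uniform. So the whole sample is $k$-wise independent with the required law.

With probability at least $(1-1/e)c_k^d$, column $j$ vanishes and $\sum_ig^i=t_j$. In that case

$$\hat F(x)\ge-\frac{\langle t_j,x\rangle}{2n\sqrt d},$$

with equality at $x=w_j$. Hence $w_j$ is the unique minimizer, and its gap is $h/4$. □

## 8. Constrained maximum likelihood: an example

The lower bounds concern the worst criterion in a class. The likelihood of Example 1.3 has more structure: its convexity remainder is comparable to a quadratic form of rank one. This yields a better rate for the estimator of [11] under pairwise independence, provided the densities are bounded away from zero.

**Proposition 8.1.** *Let $H$ be a separable reproducing kernel Hilbert space of measurable functions, with $h(\xi)=\langle h,\kappa_\xi\rangle$ and $|\kappa_\xi|\le1$. Let $S\subset H$ be a nonempty closed convex set of densities with $h\ge a>0$ and $|h|\le b$. Put $F(h)=-E\ln h$. For a pairwise independent sample from any $P$, every measurable maximizer $\hat h$ of the likelihood over $S$ satisfies*

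$$\mathbb E\big[F(\hat h)-\min_SF\big]\le4(b/a)^3\,n^{-1/2}.$$

*If the true density belongs to $S$, the left side is the expected Kullback–Leibler discrepancy.*

**Proof.** Let $h_0$ minimize $F$ on $S$. Put $u=\hat h-h_0$, $g(\xi)=-\kappa_\xi/h_0(\xi)$ and $Z=E^ng-Eg$. Then $|u|\le2b$ and $\langle Eg,u\rangle\ge0$. All members of $S$ take values in $[a,b]$. So the remainder $R=-\ln\hat h+\ln h_0+u/h_0$ satisfies

$$\frac{u^2}{2b^2}\le R\le\frac{u^2}{2a^2}.$$

Optimality of $\hat h$ gives $E^nR+\langle Eg,u\rangle\le2b|Z|$.

Let $W=(E^n-E)\,\kappa_\xi\otimes\kappa_\xi$, with Hilbert–Schmidt norm $\|W\|$. Then $Eu^2\le E^nu^2+4b^2\|W\|$. Combining these inequalities,

$$F(\hat h)-F(h_0)=ER+\langle Eg,u\rangle\le(b/a)^2\big(2b|Z|+2\|W\|\big).$$

By (3.1), $\mathbb E|Z|\le1/(a\sqrt n)$ and $\mathbb E\|W\|\le1/\sqrt n$. □

Thus, under pairwise independence, the rate depends on the criterion in a way that consistency does not. In infinite dimension, it is at most of order $n^{-1/2}$ for this likelihood. It is of exact order $n^{-1/3}$ for the worst smooth convex criterion, and $n^{-1/4}$ for the worst Lipschitz convex criterion.

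## References

[1] N. Alon, L. Babai & A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *Journal of Algorithms* 7 (1986), 567–583.

[2] N. Alon, O. Goldreich & Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Information Processing Letters* 88 (2003), 107–110.

[3] I. Amir, Y. Carmon, T. Koren & R. Livni, "Never go full batch (in stochastic convex optimization)," *Advances in Neural Information Processing Systems* 34 (2021).

[4] Z. Artstein & R. J-B Wets, "Consistency of minimizers and the SLLN for stochastic programs," *Journal of Convex Analysis* 2 (1995), 1–17.

[5] S. Arya, G. D. da Fonseca & D. M. Mount, "Economical convex coverings and applications," *SIAM Journal on Computing* 53 (2024).

[6] H. Attouch & R. J-B Wets, "Epigraphical processes: laws of large numbers for random lsc functions," *Séminaire d'Analyse Convexe, Montpellier* (1990).

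[7] I. Benjamini, O. Gurel-Gurevich & R. Peled, "On $k$-wise independent distributions and Boolean functions," arXiv:1201.3261 (2012).

[8] D. Carmon, R. Livni & A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization," *Proceedings of AISTATS* (2024).

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[10] K. R. Davidson & S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001, 317–366.

[11] M. X. Dong & R. J-B Wets, "Estimating density functions: a constrained maximum likelihood approach," *Journal of Nonparametric Statistics* 12 (2000), 549–595.

[12] J. C. Duchi, A. Agarwal, M. Johansson & M. I. Jordan, "Ergodic mirror descent," *SIAM Journal on Optimization* 22 (2012), 1549–1578.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold & A. Roth, "Preserving statistical validity in adaptive data analysis," *Proceedings of STOC* (2015).

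[14] N. Etemadi, "An elementary proof of the strong law of large numbers," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 55 (1981), 119–122.

[15] V. Feldman, "Generalization of ERM in stochastic convex optimization: the dimension strikes back," *Advances in Neural Information Processing Systems* 29 (2016).

[16] R. Impagliazzo, R. Lei, T. Pitassi & J. Sorrell, "Reproducibility in learning," *Proceedings of STOC* (2022).

[17] J. Milz, "Sample average approximations of strongly convex stochastic programs in Hilbert spaces," *Optimization Letters* 17 (2023), 471–492.

[18] A. S. Nemirovski & D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[19] J. O. Royset & R. J-B Wets, "Variational analysis of constrained M-estimators," *The Annals of Statistics* 48 (2020), 2759–2790.

[20] R. Rubinfeld & N. Xie, "Robust characterizations of $k$-wise independence over product spaces and related testing results," *Random Structures & Algorithms* 43 (2013), 265–312.

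[21] J. P. Schmidt, A. Siegel & A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM Journal on Discrete Mathematics* 8 (1995), 223–250.

[22] S. Shalev-Shwartz, O. Shamir, N. Srebro & K. Sridharan, "Learnability, stability and uniform convergence," *Journal of Machine Learning Research* 11 (2010), 2635–2670.

[23] L. Tian & J. O. Royset, "Lipschitzian SLLNs for random functions," arXiv:2607.20411 (2026).

[24] A. D. Wyner, "The common information of two dependent random variables," *IEEE Transactions on Information Theory* 21 (1975), 163–179.
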